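# Stepsize adrift: Optimal learning rate schedules and optimal methods for budgeted-iteration training under varying curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

A schedule for a fixed iteration budget should tolerate changes in the curvature of the loss. The min–max analysis behind such schedules, however, freezes the Hessian within each phase. We solve the min–max problem for quadratic losses with a common minimizer whose Hessian changes at every step.

Let the condition number be $\kappa$, and let Hessians $m$ steps apart differ by at most $\omega(m)$. For every concave $\omega$ and every budget $T$, the best schedule has error $\exp(-\Theta(Tn_\omega/\kappa))$. Here $n_\omega$ is the largest $n\le\sqrt\kappa$ with $n\,\omega(n)\le\kappa^{-1/2}$, or $1$ if there is none. An explicit one-parameter schedule attains this rate. Any schedule that is substantially faster on frozen landscapes diverges on a two-dimensional varying one.

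For $\omega(m)=\delta m^\alpha$ and every $\alpha\in[0,1]$, we also determine the optimal rate of all first-order methods, including adaptive and randomized ones. The two rates agree for all $\kappa$ and $\delta$ if and only if $\alpha=1/2$. Thus scheduling alone is optimal when the curvature varies at a diffusive rate, and can lose a power of $\kappa$ for every other exponent.

## 1 Introduction

Training runs usually have a fixed number of iterations, and the learning rate schedule is the cheapest part of an optimizer to adapt to that budget. The loss seen by the optimizer changes during the run, so a schedule has to work on a moving landscape.

Tang et al. [1] proposed deriving the schedule from a min–max problem in which the worst case is taken over curvature variations. Their analysis holds the Hessian fixed during each phase. This gives a Chebyshev-type problem, in which the order of the steps is irrelevant, and their Unified Budget-Aware (UBA) schedule lists rescaled Chebyshev steps in monotone order. Once the Hessian changes between iterations, the updates no longer commute and this reduction fails.

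> *What can the best schedule achieve when the curvature varies at every step, and can any other optimizer do better?*

We answer both parts up to constant factors in the rate. Table 1 shows three cases.

**Table 1.** Iterations per constant-factor reduction of the error when $\|H_s-H_t\|\le\delta|s-t|^\alpha$. Each entry is clipped to $[\sqrt\kappa,\kappa]$ and is then tight up to constants.

| Variation | Best schedule | Best first-order method |
|---|---|---|
| Bounded, $\alpha=0$ | $\kappa^{3/2}\delta$ | $\kappa\sqrt{\delta\log(2+\kappa\delta)}$ |
| Diffusive, $\alpha=1/2$ | $\kappa^{4/3}\delta^{2/3}$ | $\kappa^{4/3}\delta^{2/3}$ |
| Persistent, $\alpha=1$ | $\kappa^{5/4}\delta^{1/2}$ | $\kappa\delta^{1/3}+\kappa^{4/3}\delta^{2/3}$ |

**Main contributions:**

1. We construct a one-parameter schedule that is minimax optimal among schedules for every modulus of variation (Proposition 1 and Theorem 1).
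2. We prove a trade-off between frozen and varying landscapes that holds for every real step sequence. It shows that no single schedule is optimal at all levels of variation (Theorem 1).
3. We determine the first-order oracle complexity for every Hölder modulus, through two new methods and lower bounds for randomized algorithms (Theorem 2).
4. We identify $\alpha=1/2$ as the only exponent at which schedules match all first-order methods (Corollary 1).

## 2 Related work

**Learning rate schedules.** Schedules have been derived from convex stochastic bounds [2], from the Hessian spectrum [3] and from the min–max framework of [1]. On a fixed quadratic, Chebyshev steps give complexity $\sqrt\kappa$ [4]. On a fixed smooth convex function, silver steps give partial acceleration [5], and their rate is sharp [6].

Stable orderings of Chebyshev steps go back to Lebedev and Finogenov [7]. Van der Corput orderings appear in [8], and Agarwal et al. [9] bound the products of consecutive factors of a fractal schedule. Our schedule borrows this interleaving. Its additional ingredient is a slowly vanishing displacement of the roots, which controls non-commuting perturbations of all orders without logarithmic loss.

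**Varying curvature.** Inexact Chebyshev iteration is analyzed in [10]. The closest work is by Pasechnyuk-Vilensky and Takáč. They show that Chebyshev recurrences with momentum remain accelerated under Hessian perturbations below the smallest eigenvalue [11]. They also minimize the first-order sensitivity among linear methods with the Chebyshev terminal polynomial [12]. We treat variations of every size and do not prescribe a terminal polynomial.

Changing objectives with a common minimizer also arise in decentralized optimization. There, acceleration has been established for rare changes [13], for monotone changes [14] and for slowly varying networks [15]. The lower bounds in [14] count changed edges. Knyazev and Lashuk [16] show that a variable preconditioner can reduce conjugate gradients to steepest descent. To our knowledge, neither minimax problem below has been solved in this literature.

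**Proof techniques.** Our oracle lower bounds are time-dependent versions of Nesterov's chain [17]. Their extension to randomized methods adapts the simulation of adaptive queries by Gaussian vectors in [18]. One of our methods uses the dyadic splitting familiar from Young integration [19].

## 3 Budgeted-iteration training under varying curvature

### 3.1 Finite optimization on a moving landscape

Fix $\kappa\ge2$ and put $\mu=1/\kappa$. A *modulus* is a nondecreasing function $\omega:\{1,2,\dots\}\to[0,\infty)$ for which $\omega(m)/m$ is nonincreasing. This covers all concave moduli of continuity.

**Definition (Varying landscape).** An $\omega$-landscape consists of a point $x^*$ in a Euclidean space and symmetric matrices $H_0,\dots,H_{T-1}$ with
$$\mu I\preceq H_t\preceq I,\qquad \|H_s-H_t\|\le\omega(|s-t|)\quad(s\ne t).$$
The $t$-th gradient call, made at a point $x$, returns $H_t(x-x^*)$.

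The worst-case error of a schedule $\eta\in\mathbb R^T$ is
$$\mathcal R_\omega(\eta)=\sup\big\|(I-\eta_{T-1}H_{T-1})\cdots(I-\eta_0H_0)\big\|,$$
where the supremum is over all $\omega$-landscapes. We write $\mathcal R_0$ for the frozen case $\omega=0$.

A general method may use arbitrary queries, memory and randomness, and it knows $\kappa$, $\omega$ and $T$. With output $\hat x$, the minimax error is
$$\mathcal E_\omega(T)=\inf_{\text{methods}}\ \sup_{\omega\text{-landscapes},\ \|x^*\|\le1}\mathbb E\|\hat x-x^*\|.$$

Our schedule has one parameter, a power of two $N\ge2$. Let $\operatorname{rev}(t)$ reverse the $\log_2N$ binary digits of $t$, and set $X(y)=y\,(1+1/\log(e+y))$. One *block* consists of the steps
$$\eta_t=\begin{cases}1/2,&t\text{ odd},\\[2pt] \Big(\dfrac{N}{4X(\operatorname{rev}(t))}\Big)^2,&t\text{ even},\end{cases}\qquad t=1,\dots,N-1.\tag{1}$$
The schedule repeats this block and fills the remainder of the budget with unit steps.

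### 3.2 Theoretical analysis

The positive constants $c,C$ may change from line to line. They are absolute, except that they may depend on $\alpha$ in Theorem 2 and Corollary 1.

**Proposition 1.** *Let $N^2\le\kappa$. Suppose that $\mu I\preceq H_t\preceq I$ for $1\le t<N$ and that $N^2\max_{s,t}\|H_s-H_t\|\le c$. Then the block (1) maps any error vector $e$ to a vector $e^+$ with*
$$\|e^+\|^2\le(1-cN^2\mu)\|e\|^2+CN^4\max_{s,t}\|(H_s-H_t)e\|^2 .$$

The variation enters only at second order. Balancing the two terms suggests the speed-up
$$n_\omega=\max\Big(\{1\}\cup\{n\in\mathbb N:\ n\le\sqrt\kappa,\ \ n\,\omega(n)\le\kappa^{-1/2}\}\Big).$$
Any sustained speed-up requires frequent alternation between long and short steps.

**Proposition 2.** *Let $0<\delta\le\min\{1,\omega(1)\}$ and $k\ge1$. If a schedule switches at most $k$ times between $\eta_t\le2$ and $\eta_t>2$, then $\mathcal R_\omega(\eta)\ge(\delta/2k)^k(1-2\mu)^T$.*

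Hence a schedule with a bounded number of monotone phases, such as UBA, has no asymptotic acceleration in this model under any positive variation.

**Theorem 1 (Schedules).** *For every modulus $\omega$ and every $T\ge1$,*
$$e^{-CTn_\omega/\kappa}\le\inf_{\eta\in\mathbb R^T}\mathcal R_\omega(\eta)\le Ce^{-cTn_\omega/\kappa}.$$
*The upper bound is attained by (1) with $N\asymp n_\omega$, or by unit steps if $n_\omega\le C$. Moreover, every $\eta\in\mathbb R^T$ satisfies*
$$\mathcal R_0(\eta)\,\mathcal R_\omega(\eta)\ge e^{-CTn_\omega/\kappa},\tag{2}$$
*even if only two-dimensional landscapes are allowed.*

Inequality (2) rules out a schedule that serves all levels of variation. If $\mathcal R_0(\eta)\le e^{-2CTn_\omega/\kappa}$, then $\mathcal R_\omega(\eta)\ge\mathcal R_0(\eta)^{-1/2}$, so the error grows exponentially on some $\omega$-landscape. That landscape tilts a little of the error into a sharp direction before a long step. Afterwards it tilts part of the amplified error into the flat direction.

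Now let $\omega(m)=\delta m^\alpha$ with $0<\delta\le1$ and $0\le\alpha\le1$. Write $[u]=\max\{1,\min\{u,\sqrt\kappa\}\}$. Then $n_\omega\asymp[(\delta\sqrt\kappa)^{-1/(1+\alpha)}]$. Define
$$n_\star=\begin{cases}\big[(\delta\log(2+\kappa\delta))^{-1/2}\big],&\alpha=0,\\[2pt] \big[(\delta\kappa^\alpha)^{-1/(2-\alpha)}\big],&0<\alpha\le1/2,\\[2pt] \big[\min\{(\delta\sqrt\kappa)^{-2/3},\ \delta^{-1/(2+\alpha)}\}\big],&1/2<\alpha\le1.\end{cases}$$

**Theorem 2 (All first-order methods).** *For $\omega(m)=\delta m^\alpha$ and every $T\ge1$,*
$$e^{-CTn_\star/\kappa}\le\mathcal E_\omega(T)\le Ce^{-cTn_\star/\kappa}.$$
*The upper bound is attained by a deterministic method.*

Methods improve on schedules for different reasons on the two sides of $\alpha=1/2$. For $\alpha<1/2$, the Hessian stays near a common reference for a long time, so sums of gradients can be preconditioned at all dyadic time scales. For $\alpha>1/2$, harmful variation must have correlated increments, and this correlation can be measured and turned into a direction of progress.

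**Corollary 1.** *For every $\alpha\in[0,1]$, full acceleration is possible exactly when $\delta\lesssim\kappa^{-1-\alpha/2}$, and a schedule then achieves it. The ratio $n_\star/n_\omega$ is bounded over all $\kappa,\delta$ if and only if $\alpha=1/2$.*

*Proof.* The first claim and the case $\alpha=1/2$ follow by comparing the formulas. For $0<\alpha<1/2$, the choice $\delta=\kappa^{-1/2}$ gives a ratio of order $\kappa^{(1-2\alpha)/(4-2\alpha)}$. For $\alpha=0$ it gives $\kappa^{1/4}/\sqrt{\log\kappa}$. For $\alpha>1/2$, the choice $\delta=\kappa^{-(2+\alpha)/(1+2\alpha)}$ gives $\kappa^{(2\alpha-1)/(2(1+\alpha)(1+2\alpha))}$. ∎

## 4 Conclusion

We determined the minimax rates of schedules and of general first-order methods under varying curvature. Tang et al. asked how their schedule parameter should depend on the difficulty of the problem. In the present model, the corresponding parameter is the block length, and its correct value is of order $n_\omega$.

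The results are worst-case statements about quadratics with a common minimizer and no additive noise. The optimal procedures use $\kappa$ and $\omega$, and the constants are not optimized. We make no empirical claim about neural networks.

## References

[1] A. Tang, Y. Dong, Y. Zeng, X. Zhou, Z. Lin. Stepsize anything: A unified learning rate schedule for budgeted-iteration training. arXiv:2505.24452.

[2] A. Defazio, A. Cutkosky, H. Mehta, K. Mishchenko. Optimal linear decay learning rate schedules and further refinements. arXiv:2310.07831.

[3] R. Pan, H. Ye, T. Zhang. Eigencurve: Optimal learning rate schedule for SGD on quadratic objectives with skewed Hessian spectrums. ICLR, 2022.

[4] D. Young. On Richardson's method for solving linear systems with positive definite matrices. J. Math. and Phys. 32, 1953.

[5] J. Altschuler, P. Parrilo. Acceleration by stepsize hedging I. arXiv:2309.07879.

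[6] Y. Jeong, Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100.

[7] V. Lebedev, S. Finogenov. Ordering of the iterative parameters in the cyclical Chebyshev iterative method. USSR Comput. Math. Math. Phys. 11, 1971.

[8] B. Fischer, L. Reichel. A stable Richardson iteration method for complex linear systems. Numer. Math. 54, 1988.

[9] N. Agarwal, S. Goel, C. Zhang. Acceleration via fractal learning rate schedules. ICML, 2021.

[10] G. Golub, M. Overton. The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems. Numer. Math. 53, 1988.

[11] D. Pasechnyuk-Vilensky, M. Takáč. Chebyshev-exact acceleration under Hessian variation, I. arXiv:2606.16671.

[12] D. Pasechnyuk-Vilensky, M. Takáč. Chebyshev-exact acceleration under gradient variation. arXiv:2612.31611.

[13] A. Rogozin, C. Uribe, A. Gasnikov, N. Malkovsky, A. Nedić. Optimal distributed convex optimization on slowly time-varying graphs. arXiv:1805.06045.

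[14] D. Metelev, A. Rogozin, D. Kovalev, A. Gasnikov. Is consensus acceleration possible in decentralized optimization over slowly time-varying networks? arXiv:2301.11817.

[15] D. Dvinskikh et al. Accelerated consensus and decentralized optimization over slowly varying networks. arXiv:2609.33824.

[16] A. Knyazev, I. Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. SIAM J. Matrix Anal. Appl. 29, 2007.

[17] Y. Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.

[18] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.

[19] L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. Acta Math. 67, 1936.

[20] N. Bansal, A. Gupta. Potential-function proofs for gradient methods. Theory of Computing 15, 2019.

# Appendix

## A Propositions and lemmas

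Notation is local to each subsection. We use three classical inequalities. In the first two, $p$ is a polynomial of degree at most $k$.

- *Markov:* $\max_{[0,1]}|p'|\le2k^2\max_{[0,1]}|p|$.
- *Bernstein:* $|p(\mu+z)|\le e^{Ck\sqrt{|z|}}\max_{[\mu,1]}|p|$ for complex $|z|\le1$ and $0\le\mu\le1/2$.
- *Hilbert:* the matrix $(1/(i+j+1))_{i,j\ge0}$ has norm $\pi$.

### A.1 Proof of Proposition 1

For $0\le s<t\le N$, put $p_{s,t}(\lambda)=\prod_{s<r<t}(1-\eta_r\lambda)$. Let $\|\cdot\|_\infty$ be the maximum norm on $[0,1]$, and let $\psi(\lambda)=\min\{1,N^2\lambda\}$.

**Lemma 1.** *We have $p_{0,N}^2\le1-c\psi$ on $[0,1]$. There are numbers $f_s,g_t\ge1$ with $f_0,g_N\le C$ such that*
$$\|p_{s,t}\|_\infty\le f_sg_t,\qquad\sum_{t=1}^{N-1}\eta_tf_tg_t\le CN^2 .$$

*Proof.* **Step 1: comparison with the sine product.** Give the positive integer $j=\sum_ib_i2^i$ the *position* $N\sum_ib_i2^{-i-1}\in(0,N)$. An integer $t\in(0,N)$ is the position of $\operatorname{rev}(t)$. An open dyadic interval of length $N/J$ contains exactly the positions of $a+J,a+2J,\dots$, for some $0\le a<J$.

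Fix $\lambda\in(0,1]$ and define $y$ by $X(y)=N\sqrt\lambda/4$. Put
$$F_j=|1-X(y)^2/X(j)^2|,\qquad F_j^0=|1-y^2/j^2|.$$
The function $X$ increases and $X(u)/u$ decreases. So $X(y)/X(j)$ lies between $1$ and $y/j$, and $F_j\le F_j^0$. If $y\ge1$ and $2y\le j\le4y$, then $X(y)/X(j)\ge(y/j)(1+c/\log^2(e+y))$, which gives
$$F_j\le F_j^0\exp\big(-c/\log^2(e+y)\big).\tag{3}$$

The product of $F_j^0$ over the positions in an open dyadic interval is at most $1$. Indeed, it equals $\prod_{i\ge1}|1-z^2/(i+b)^2|$ with $z=y/J$ and $b=a/J$. If $z\le1+b$, every factor is at most $1$. Otherwise put $z'=z-b$. Then $z/(i+b)$ lies between $1$ and $z'/i$, so the product is at most $|\sin\pi z'|/(\pi z')\le1$.

For even $r$ we have $|1-\eta_r\lambda|=F_{\operatorname{rev}(r)}$. For odd $r$, the product of $F_j$ over the positions in $(r-1,r+1)$ is at least $1-\sum_i\lambda/(4i^2)\ge1-\lambda/2$. Hence, for even $s<t$,
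$$|p_{s,t}(\lambda)|\le\prod_{j\text{ with position in }(s,t)}F_j.\tag{4}$$
In particular $|p_{0,N}(\lambda)|\le|\sin\pi y|/(\pi y)$. Since $y\ge N\sqrt\lambda/8$, the first claim follows.

**Step 2: arbitrary windows.** Let $h(r)$ be the largest power of two dividing $r$, with $h(0)=N$. Then $\operatorname{rev}(r)\ge N/(2h(r))$ and $\eta_r\le h(r)^2$ for $0<r<N$. Take even $s<t$, and put $d=t-s$ and $Y=yd/N$.

Cut $[s,t]$ at a point $r^*$ that maximizes $h$. Cut each side according to the binary expansion of its length, with the longest piece next to $r^*$. The pieces are dyadic, so their interiors contribute at most $1$ to $\prod F_j^0$.

A cut point $r$ contributes at most $\max\{1,2Yh(r)/d\}^2$. Apart from $r^*$, the cut points have $h(r)\le d$, and each value of $h$ occurs at most twice among them. Together they contribute at most $\exp(C\log^2(e+Y))$.

The interval $(s,t)$ contains an open dyadic interval of length at least $d/4$. It therefore contains the positions of at least $Y/2-2$ integers in $[2y,4y]$. With $\ell=\log(N/d)$, (3) and (4) give
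$$|p_{s,t}(\lambda)|\le C\max\Big\{1,\max_{s<r<t}\frac{h(r)}d\Big\}^2\exp\Big(C\log^2(e+Y)-\frac{cY}{(\ell+\log(e+Y))^2}\Big).$$
The exponent is negative when $Y\ge(C+\ell)^3$, and is at most $C+\ell/4$ otherwise. Thus
$$\|p_{s,t}\|_\infty\le C\Big(\frac Nd\Big)^{1/4}\max\Big\{1,\max_{s<r<t}\frac{h(r)}d\Big\}^2.\tag{5}$$
Moving an odd endpoint outward by one adds a factor $1-\lambda/2\ge1/2$. So (5) holds for all $s<t$.

**Step 3: separating the endpoints.** Since $d\ge\min\{h(s),h(t)\}$, (5) is at most $f_sg_t$, where
$$f_s=C\Big(\frac N{h(s)}\Big)^{1/4}\max_{s<r\le N}\frac{h(r)}{r-s},\qquad g_t=\Big(\frac N{h(t)}\Big)^{1/4}\max_{0\le r<t}\frac{h(r)}{t-r}.$$
Here $f_0=C$ and $g_N=1$.

There are $2^k$ times $t$ with $h(t)=N2^{-k-1}$, namely $t/N=0.b_1\cdots b_k1$ in binary. Let $Z_0$ and $Z_1$ be the lengths of the longest runs of zeros and of ones in $b_1\cdots b_k$. The maxima in $f_t$ and $g_t$ are at most $2^{Z_1+1}$ and $2^{Z_0+1}$.

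A run of zeros and a run of ones are disjoint. So the fraction of words with $Z_0\ge a$ and $Z_1\ge b$ is at most $(k+1)^22^{-a-b}$, and the average of $2^{Z_0+Z_1}$ is at most $(k+1)^4$. Therefore
$$\sum_t\eta_tf_tg_t\le CN^2\sum_{k\ge0}2^k\,4^{-k}\,2^{k/2}(k+1)^4\le CN^2.\qquad∎$$

*Proof of Proposition 1.* Let $H=\sum\eta_tH_t/\sum\eta_t$ and $D_t=H_t-H$, so that $\sum\eta_tD_t=0$. All polynomials are evaluated at $H$, and $p=p_{0,N}$. Put
$$\epsilon=N^2\max\|H_s-H_t\|,\quad\beta=N^2\max\|(H_s-H_t)e\|,\quad m^2=\langle e,\psi(H)e\rangle,\quad b=\beta+\epsilon m .$$
If $\deg\phi\le2N$ and $\phi(0)=1$, Markov's inequality gives $|\phi-1|\le8\|\phi\|_\infty\psi$. Hence
$$\|(\phi-1)e\|\le8\|\phi\|_\infty m,\qquad\|D_t\phi e\|\le8\|\phi\|_\infty b/N^2.\tag{6}$$

Expand $e^+=pe+\sum_{k\ge1}(-1)^ke_k$, where
$$e_k=\sum_{t_1<\dots<t_k}p_{t_k,N}\,\eta_{t_k}D_{t_k}\,p_{t_{k-1},t_k}\cdots\eta_{t_1}D_{t_1}\,p_{0,t_1}\,e .$$
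Lemma 1 and (6) give $\|e_k\|\le Cb(C\epsilon)^{k-1}$. For $k\ge2$, apply (6) at both ends, with $\phi=p_{t_k,N}\,p$ on the left. This gives $|\langle pe,e_k\rangle|\le Cb^2(C\epsilon)^{k-2}$. For $k=1$, the identity $\sum\eta_tD_t=0$ gives
$$\langle pe,e_1\rangle=\sum_t\eta_t\Big(\langle(p_{t,N}\,p-1)e,\,D_tp_{0,t}e\rangle+\langle D_te,\,(p_{0,t}-1)e\rangle\Big),$$
which has modulus at most $Cmb$. For small $\epsilon$ we conclude that
$$\|e^+\|^2\le\|e\|^2-cm^2+Cmb+Cb^2\le\|e\|^2-\tfrac c2m^2+C\beta^2 .$$
Finally, $m^2\ge N^2\mu\|e\|^2$. ∎

### A.2 Proof of Proposition 2

Use two-dimensional Hessians with eigenvalues $\mu$ and $1$, and write the error in their eigenbasis. Call the first coordinate *active* when $\eta_t\le2$, and the second otherwise. Start from the active unit vector. Each step multiplies the active coordinate by a factor of modulus at least $1-2\mu$.

When the active coordinate changes, rotate the eigenbasis by $\pm\delta/k$. For one of the two signs, the new active coordinate is at least $\sin(\delta/k)\ge\delta/2k$ times the old one in modulus. All Hessians lie within $\delta$ of each other. ∎

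### A.3 Proof of Theorem 1

**Upper bound.** Let $c_1$ be a small constant. If $c_1n_\omega<2$, unit steps give $(1-\mu)^T$. Otherwise take a power of two $N\in(c_1n_\omega/2,c_1n_\omega]$. Then $N^4\omega(N)^2\le c_1^2N^2\mu$, so by Proposition 1 each block contracts by $e^{-cN^2\mu}$. There are at least $T/N-1$ blocks, and $N^2\mu\le1$.

**Lower bound.** Since $\mathcal R_0\le\mathcal R_\omega$, it suffices to prove (2). The following lemma constructs the landscape.

**Lemma 2.** *Let $0<\theta\le c$, and let $P_t$ be nonzero reals. A state $(a,b)$ starts at $(1,0)$. At time $t$ it is rotated by an angle $\vartheta_t$, and then $b$ is multiplied by $P_{t+1}/P_t$. Let $I_1<J_1<I_2<J_2<\cdots$ be finitely many sets of $n$ times each. Let $G_k$ be the geometric mean of $|P_t|$ on $J_k$ divided by that on $I_k$. Then there are angles with $|\vartheta_t|\le\theta/n$ and $|\sum_{s\le t}\vartheta_s|\le4\theta$ for which the final state satisfies*
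$$a\ge\prod_k\frac{1+c\theta^2G_k}{1+C\theta^2}.$$

*Proof.* We treat the pairs $(I,J)$ in order and keep the accumulated angle in $[-2\theta,2\theta]$ between pairs. If $G$ is below a large constant, we do not rotate. Otherwise we show how to multiply $a$ by at least $1+c\theta^2G$, whatever the incoming value of $b$.

Group the times in $J$ by the sign of $P_t$ and by the range $[2^i,2^{i+1})$ containing $|P_t|$. Let $M$ be the largest value of $2^i\gamma^2$ over the classes, where $\gamma$ is the fraction of $J$ in the class. Every class has $\gamma\le(M/2^i)^{1/2}$, so the average of $\log(|P_t|/M)$ is at most $C$. Thus $M$ is at least $c$ times the geometric mean on $J$.

Apply the same argument to $1/P_t$ on $I$, and trim the two selected classes to the smaller of their sizes, $j$. We obtain $I'\subset I$, $J'\subset J$ and reals $p_1,p_2$ with $P_t/p_1\in[1,2]$ on $I'$ and $P_t/p_2\in[1,2]$ on $J'$. The ratio $g=p_2/p_1$ satisfies $|g|(j/n)^2\ge cG$.

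Put $\phi=j\theta/n$. Rotate by $\phi_1/j$ at each time of $I'$ and by $\phi_2/j$ at each time of $J'$, where $|\phi_i|\le\phi$. In the coordinates $(a,\ p_ib/P_t)$, the effect of the $i$-th class is
$$\begin{pmatrix}1&-u_i\phi_i\\ v_i\phi_i&1\end{pmatrix}+O(\phi_i^2),\qquad u_i\in[1,2],\quad v_i\in[\tfrac12,1].$$
Between the classes, the second coordinate is multiplied by $g$. Normalize the incoming state to $(1,z)$, and put $Z=\max\{|z|,\phi\}$. The second coordinate after $I'$ and the first coordinate after $J'$ are
$$z_1=z+v_1\phi_1+O(\phi Z),\qquad a=1+O(\phi Z)-(u_2+O(\phi))\,\phi_2\,g\,z_1 .$$

There are two cases.

- If $|z|\le\phi/8$, take $|\phi_1|=|\phi_2|=\phi$. Then $z_1$ has the sign of $\phi_1$, and $|z_1|\ge\phi/4$. Choose the sign of $\phi_2$ so that $\phi_2gz_1<0$. Reversing both signs preserves this. So we can make $\phi_1+\phi_2$ zero or opposite in sign to the accumulated angle.
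- If $|z|>\phi/8$, take $\phi_1=-\phi_2$ of modulus $\phi/32$. Then $z_1$ has the sign of $z$, and $|z_1|\ge|z|/2$. Again choose $\phi_2gz_1<0$. The accumulated angle is unchanged.

In both cases $a\ge1+(c|g|-C)\phi Z\ge1+c\phi^2|g|\ge1+c\theta^2G$. ∎

*Proof of (2).* Large constants $B$ and $A$ are fixed below. Put
$$n=\lceil16\sqrt A\rceil\,n_\omega,\qquad\rho=n^2\mu,\qquad\epsilon=\sqrt{A\rho},\qquad p(\lambda)=\prod_t(1-\eta_t\lambda).$$
Bernstein's inequality at $z=-\mu$ gives $\mathcal R_0\ge e^{-CT\sqrt\mu}$. We may therefore assume that $\rho$ is smaller than any prescribed constant. Maximality of $n_\omega$ then gives $2n_\omega\,\omega(2n_\omega)>\sqrt\mu$, so $n^2\omega(n)\ge8\epsilon$. We may also assume that $\mathcal R_0\le1$ and, by continuity, that no $\eta_t$ equals $1/\mu$.

Set $\sigma_t=\eta_t/(1-\mu\eta_t)$ and $w_t=\mu\sigma_t$. Then
$$1-\eta_t(\mu+\nu)=\frac{1-\sigma_t\nu}{1+w_t}.$$
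Call $t$ *long* if $|\sigma_t|\ge Bn^2$, and *short* otherwise. Short steps have $|w_t|\le B\rho\le1/2$. Put $\Sigma=\sum_{\rm long}\min\{1,|w_t|\}$.

**Step 1: a varying landscape exploits the long steps.** Pad the schedule with $n$ zero steps at both ends. Split the long times into maximal clusters $t_1<\dots<t_m$ whose consecutive gaps are at most $2n$. Give each cluster the sets $I=(t_1-n,t_1]$ and $J=(t_m,t_m+n]$. These sets are disjoint and ordered.

For all but finitely many $\nu\in[0,1/2]$, Lemma 2 applies with
$$P_t=\prod_{r<t}(1-\sigma_r\nu),\qquad\theta=\epsilon/(1+n^2\nu).$$
Up to the factors $1/(1+w_t)$, its state is the error in the rotating eigenbasis of Hessians with eigenvalues $\mu$ and $\mu+\nu$. These form an $\omega$-landscape, because
$$\|H_s-H_t\|\le8\epsilon n^{-2}\min\{1,|s-t|/n\}\le\omega(|s-t|).$$
Consequently
$$\log\mathcal R_\omega\ge\log|p(\mu)|+\sum_k\log\frac{1+c\theta^2G_k}{1+C\epsilon^2}.\tag{7}$$

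We average (7) over $\nu=\frac12\sin^2(x/n)$. Here $x$ has the Poisson (Cauchy) distribution of the point $x_0=n\arcsin(e^{i\pi/4}/2n)$ in the upper half-plane. This point satisfies $|x_0|\le1$ and $\nu(x_0)=i/(8n^2)$. For real $\sigma$, the function $e^{2ix/n}(1-\sigma\nu(x))$ is bounded and analytic in the half-plane. Subharmonicity gives
$$\mathbb E\log|1-\sigma\nu|\ge\log\max\{1,|\sigma|/8n^2\}-2/n .$$

For a cluster of $m$ long steps, each ratio $P_t/P_s$ with $s\in I$ and $t\in J$ has at most $2nm$ factors, including all $m$ long ones. Therefore $\mathbb E\log G\ge\log Y$, where
$$Y=\prod_iy_i,\qquad y_i=|\sigma_{t_i}|/(8e^4n^2)\ge B/(8e^4).$$
Also $\mathbb E\log(1+n^2\nu)\le\mathbb E\log(1+x^2)\le C$. Apply Jensen's inequality to $u\mapsto\log(1+e^u)$. For $B$ large, the expected contribution of the cluster to (7) is at least
$$\log\frac{1+c\epsilon^2Y}{1+C\epsilon^2}\ge\log(1+c'A\rho Y).$$

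Put $K=2e^6$ and $K'=16e^4K$, and choose $A=K'/c'$. Since $K'\rho\le1$ and $y_i\ge2$,
$$\prod_i(1+K|w_{t_i}|)=\prod_i(1+K'\rho y_i/2)\le1+K'\rho\prod_i(1+y_i/2)\le1+c'A\rho Y .$$
Moreover, $(1+K|w|)/(1+|w|)\ge e^{6\min\{1,|w|\}}$. As $\log|p(\mu)|=-\sum_t\log|1+w_t|$, we obtain
$$\log\mathcal R_\omega\ge6\Sigma-\sum_{\rm short}w_t.\tag{8}$$

**Step 2: the frozen error.** Every real $w$ satisfies
$$\int_0^1\log|1-ws|\,ds\ge\log(1+|w|)-6\min\{1,|w|\}.$$
For $|w|\le1/2$, use $\log(1-u)\ge-2u$ on $[0,1/2]$. For $|w|>1/2$, use $\int_0^1\log|s-1/w|\,ds\ge-1-\log2$.

For short steps we use instead $\log(1-ws)-\log(1+w)\ge-ws-w^2-w$. Averaging $\log|p|$ over $[\mu,2\mu]$ gives
$$\log\mathcal R_0\ge-6\Sigma-\sum_{\rm short}\big(\tfrac32w_t+w_t^2\big).\tag{9}$$

**Step 3: the short steps.** Put $v_t=\sigma_t/(Bn^2)$ and $z=(-1+5i)/(Bn^2)$, so that $w_t=B\rho v_t$. Then $|1-\sigma_tz|^2=1+2v_t+26v_t^2$. This is at least $e^{2v_t+v_t^2}$ for short steps, and at least $(1+w_t)^2$ for long steps. Bernstein's inequality and $\mathcal R_0\le1$ give
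$$(1-B\rho)\sum_{\rm short}(v_t+v_t^2/2)\le\log|p(\mu+z)|\le CT/n .$$
Adding (8) and (9),
$$\log(\mathcal R_0\mathcal R_\omega)\ge-\tfrac52B\rho\sum_{\rm short}(v_t+v_t^2/2)\ge-CTn\mu.\qquad∎$$

### A.4 Proof of Theorem 2: upper bounds

If $n_\star\le C$, unit steps suffice. Assume from now on that $n_\star$ is large.

Suppose we know a point $x$ and a bound $R\ge\|x-x^*\|$. For $v\ne0$, call the oracle at $x$ and then at $x+Rv/\|v\|$, and multiply the difference of the answers by $\|v\|/R$. The result is $H_tv$, for the Hessian of the second call, up to an error of at most $\delta\|v\|$. We call this two-call operation a *product*.

#### The case $\alpha\le1/2$

**Lemma 3.** *Let $M=I+n^2H$ with $0\preceq H\preceq I$ and $n\ge1$. Suppose that $Hv$ can be evaluated with error at most $\Delta\|v\|$, where $n^2\Delta\le c$. For any vector $G$, $k$ evaluations yield $d$ with*
$$\|d-M^{-1}G\|_M\le C(e^{-ck/n}+n^2\Delta)\|G\|_{M^{-1}} .$$

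*Proof.* Put $\tau=1/(2n)$ and $d^*=M^{-1}G$. Starting from $d=z=0$, run Nesterov's method:
$$u=\frac{d+\tau z}{1+\tau},\qquad d^+=u-\tau^2(Mu-G),\qquad z^+=(1-\tau)z+\tau u-\tau(Mu-G).$$
Since $I\preceq M\preceq\tau^{-2}I$, an exact step from any state multiplies $\Psi^2=\|d-d^*\|_M^2+\|z-d^*\|^2$ by at most $1-\tau$ [20].

An error $\zeta$ in $Mu$ changes $\Psi$ by at most $2\tau\|\zeta\|$, and $\|u\|\le\Psi_0+\Psi$. Hence $\Psi^+\le(1-\tau/2)\Psi+n\Delta(\Psi_0+\Psi)$. Iterate, using $\Psi_0\le\sqrt2\|G\|_{M^{-1}}$. ∎

Take a power of two $n$ within a factor two of $c_1n_\star$, with $c_1$ small. Put $\rho=n^2\mu$, $L=\lceil\log_2(32/\rho)\rceil$ and $M_t=I+n^2H_t$. Then
$$n^2\sum_{\ell=0}^L\omega(2^\ell n)\le c,\tag{10}$$
with $c$ as small as we wish. Indeed, the left side is at most $Cn^2\delta(\kappa/n)^\alpha$ for $\alpha>0$, and at most $Cn^2\delta\log(2\kappa/n^2)$ for $\alpha=0$. We will repeatedly use $M_s\preceq(1+n^2\|H_s-H_t\|)M_t$.

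**The recursion.** We define a routine $\mathsf D_\ell(y)$ that returns a vector $G$ and a point $\bar y$. The routine $\mathsf D_0(y)$ makes one call and returns $(n^2H_t(y-x^*),\,y)$. Started at time $t$, the routine $\mathsf D_{\ell+1}(y)$ does the following.

1. Compute $(G_1,\bar y_1)=\mathsf D_\ell(y)$.
2. Compute $d\approx M_t^{-1}G_1$ by Lemma 3, using $C(\ell+1)n$ products.
3. Compute $(G_2,\bar y_2)=\mathsf D_\ell(y-\theta_\ell d)$.
4. Return $G=\theta_\ell(G_1+G_2)$ and $\bar y=(\bar y_1+\bar y_2)/2$.

Here $\theta_\ell=1-2\tau_\ell$ and $\tau_\ell=2^{-\ell-5}+C_1n^2\omega(2^\ell n)$.

The routine $\mathsf D_\ell$ uses $O(2^\ell n)$ calls. So, for $C_1$ large, step 2 has relative error at most $\tau_\ell$, and $M_s\preceq(1+\tau_\ell)M_t$ throughout $\mathsf D_{\ell+1}$. By (10), $\prod_{\ell<L}\theta_\ell\ge1/2$.

An *epoch* is one run of $\mathsf D_L$, with all products taken at its starting point. Let $\bar M$ be the matrix $M_t$ at the start of the next epoch, extending the Hessian sequence by a constant if necessary. All matrices in the epoch satisfy $M_t\succeq\bar M/2$. We claim that a run of $\mathsf D_\ell(y)$ started at time $t$ satisfies
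$$\langle G,y-x^*\rangle\ge\tfrac12\|G\|_{M_t^{-1}}^2+s_\ell\|\bar y-x^*\|_{\bar M}^2,\qquad s_0=\rho/8,\quad s_{\ell+1}=2\theta_\ell s_\ell.\tag{11}$$

For $\ell=0$, average the two bounds $n^2H_t\succeq n^4H_tM_t^{-1}H_t$ and $n^2H_t\succeq\frac\rho2M_t$.

For the induction step, let $*$ denote the norm and inner product of $M_t^{-1}$. Changing the reference time in the second run costs a factor $1-\tau_\ell$. Also $\langle G_2,d\rangle\ge\langle G_1,G_2\rangle_*-\tau_\ell\|G_1\|_*\|G_2\|_*$. Adding the two instances of (11) and using convexity gives
$$\langle G_1+G_2,y-x^*\rangle\ge\tfrac{1-2\tau_\ell}2\big(\|G_1\|_*^2+\|G_2\|_*^2\big)+\theta_\ell\langle G_1,G_2\rangle_*+2s_\ell\|\bar y-x^*\|_{\bar M}^2 .$$
The first two terms equal $\frac{\theta_\ell}2\|G_1+G_2\|_*^2$. Multiplying by $\theta_\ell$ proves (11).

We have $s_L\ge2$, and $\langle G,e\rangle-\frac12\|G\|_*^2\le\frac12\|e\|_{M_t}^2$ for all $e$. Therefore
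$$\|\bar y-x^*\|_{\bar M}\le\tfrac12\|y-x^*\|_{M_t}.$$
Each epoch thus halves the error, in a norm that dominates the Euclidean norm, using $O(\kappa/n)$ calls.

**Initialization.** It remains to reach $\|y-x^*\|_{M_t}\le C$ from $y=0$. For $j=1,2,4,\dots,n$, let $e=y-x^*$ and $M=I+j^2H_t$ at the current time. Obtain $G=j^2H_te$ by one call. Apply Lemma 3 with $Cj\log(2n/j)$ products, and replace $y$ by $y-d$.

These stages use $O(n)$ calls in total. By (10), stage $j$ has relative error $O(j/n)$. An exact solve would leave the error $M^{-1}e$, and
$$\|M^{-1}e\|_M\le\|e\|,\qquad\|G\|_{M^{-1}}\le\|e\|_M .$$
Let $W_j$ be the error after stage $j$, in the norm of $I+j^2H$ with $H$ the current Hessian. Then $W_j\le(1+Cj/n)W_{j/2}$, starting from $W_{1/2}\le2$. Hence $W_n\le C$. Since $n\le\kappa/n$, this proves the upper bound. ∎

#### The case $\alpha>1/2$

Fix a small constant $c_0$. Take a power of two $N\asymp n_\star$, and put $\sigma^2=c_0\mu/N^3$. With a small enough implied constant, we have $N^2\le\kappa$, $\delta\le c\sigma$ and $N^{2+\alpha}\delta\le c$.

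An epoch starts from $x$, with error $e=x-x^*$ and a known bound $\|e\|\le R$. It has rounds $i=0,\dots,N$ of four calls each. Unneeded calls are discarded.

1. Call the oracle at $x$. Denote the Hessian of this call by $G_i$ and the answer by $u_i=G_ie$.
2. If $i\ge1$, compute a product with $d_i=u_i-u_{i-1}$.
3. If $1\le i<N$, take step $i$ of (1) on a separate iterate started at $x$.

After round $b$, test the dyadic intervals $[a,b]$, shortest first. Raise an alarm if $\|u_b-u_a\|^2>\sigma^2R^2(b-a)$. Note that $\|G_i-G_j\|\le4\delta|i-j|^\alpha$, and that every Hessian in round $i$ is within $4\delta$ of $G_i$.

**No alarm.** Each $[0,i]$ is a union of dyadic intervals of distinct lengths, so $\|u_i-u_0\|\le C\sigma\sqrt NR$. The last term in Proposition 1 is then at most $Cc_0N^2\mu R^2$. For $c_0$ small, the separate iterate has squared error at most $(1-cN^2\mu)R^2$, and we return it.

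**First alarm, at $[a,b]$.** Put $k=b-a$ and
$$v_{a,b}=G_b(u_b-u_a)-\sum_{a<i\le b}G_id_i .$$
One more product gives an approximation $\tilde v$ with $\|\tilde v-v_{a,b}\|\le Ck\delta^2R$, because $\|d_i\|\le4\delta R$. By symmetry of the $G_i$,
$$\langle v_{a,b},e\rangle=\langle u_b,u_b-u_a\rangle-\sum_i\langle u_i,d_i\rangle=\tfrac12\Big(\|u_b-u_a\|^2-\sum_i\|d_i\|^2\Big).$$
Since $\delta\le c\sigma$, it follows that $\langle\tilde v,e\rangle\ge k\sigma^2R^2/4$.

To bound the norm, note that $v$ vanishes on unit intervals. For the midpoint $r$ of $[a,b]$,
$$v_{a,b}=v_{a,r}+v_{r,b}+(G_b-G_r)(u_r-u_a).$$
No proper dyadic subinterval raised an alarm. Since $\alpha>1/2$,
$$\|\tilde v\|\le Ck\delta^2R+\sum_{j=1,2,4,\dots,k/2}\frac k{2j}\cdot4\delta j^\alpha\cdot\sigma R\sqrt j\le Ck\delta\sigma RN^{\alpha-1/2}.$$
End the epoch and return $x-(N^5/k)\tilde v$. Its squared error is at most
$$R^2\Big(1-N^5\sigma^2\big(\tfrac12-CN^{4+2\alpha}\delta^2\big)\Big)\le(1-c_0N^2\mu/4)R^2 .$$

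In both cases, $O(N)$ calls reduce the known radius by a factor $e^{-cN^2\mu}$. Repeating epochs proves the upper bound. ∎

### A.5 Proof of Theorem 2: lower bounds

Work in $\ell^2$ with coordinates $0,1,2,\dots$. Let $S_t$ be the space of vectors supported on $\{i<t\}$, and let $P_t$ be the projection onto it. For $0<q<1$, let $r_t$ be the unit vector proportional to $(q^i\mathbf 1_{i\ge t})_i$.

**Lemma 4.** *Suppose that the operators $(H_t)_{t\ge t_0}$ satisfy the spectral and variation bounds of an $\omega$-landscape. Suppose also that $H_tS_t\subset S_{t+1}$ and $H_tr_0\in S_{t+1}$. Then $\mathcal E_\omega(T)\ge q^T$.*

*Proof.* The hypotheses give $H_tr_{t_0}\in S_{t+1}$. Compress the first $T$ operators to the finite-dimensional space $\mathcal V=S_{t_0+T}+\mathbb Rr_{t_0}$. This preserves all these properties.

On $\mathcal V\otimes\mathbb R^D$, use the Hessians $U(H_{t_0+t}\otimes I)U^\top$ and the minimizer $U(r_{t_0}\otimes v)$. Here $v$ is a fixed unit vector and $U$ is a Haar orthogonal matrix. Fix the random seed of the method.

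Reveal $U$ only as it is needed. If its action is known on a subspace $\mathcal A$, then it is conditionally Haar from $\mathcal A^\perp$ onto $(U\mathcal A)^\perp$. For the next query $x$, we can therefore generate $U^\top x\in\mathcal A+\mathbb Rz$ using a fresh standard Gaussian vector $z$. Then add $U^\top x$ and $(H_{t_0+t}\otimes I)(U^\top x-r_{t_0}\otimes v)$ to $\mathcal A$.

View each $z$ as a $\dim\mathcal V\times D$ matrix, and let $W$ be the span of all rows drawn so far. By induction, after $t$ calls,
$$\mathcal A\subset S_{t_0+t}\otimes v+\mathcal V\otimes W .$$
Generate $U^\top\hat x$ for the output in the same way. Projecting onto $S_{t_0+T}^\perp\otimes W^\perp$ shows that the error is at least $q^T\|P_{W^\perp}v\|$. The space $W$ is uniformly distributed and has dimension at most $(T+1)\dim\mathcal V$. Let $D\to\infty$. ∎

Nesterov's frozen operator $\mu I+\frac{1-\mu}4\operatorname{tridiag}(-1,2,-1)$ satisfies Lemma 4 with $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. This proves the lower bound whenever $n_\star\ge c\sqrt\kappa$.

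For the remaining cases, take integers $n\ge1$ and $m\ge4n$. Put $q=e^{-1/m}$, $t_0=2m$ and $(Bx)_i=x_{i+1}-qx_i$, so that $Br_0=0$. We use
$$H_t=c_0(B^\top B+n^{-2}V_t),\tag{12}$$
where $0\preceq V_t\preceq CI$, $V_tS_t\subset S_t$ and $V_tr_t=0$. These properties give both inclusions in Lemma 4, and $H_t\preceq I$ for small $c_0$. We need three choices of $V_t$.

**(a) A sharp front.** Let $V_t=I-r_tr_t^\top$. Then
$$\|V_s-V_t\|=(1-q^{2|s-t|})^{1/2}\le\min\{1,\sqrt{2|s-t|/m}\}.$$

**(b) A smooth front.** Let $E_s=I-P_s-r_sr_s^\top$. These are decreasing projections. Let
$$V_t=\frac1n\sum_{s=t-n+1}^t(P_s+E_{s+n}).$$
This is a moving average of projections, so $\|V_s-V_t\|\le\min\{1,|s-t|/n\}$. Also $V_t\succeq P_{t-n}+E_{t+n}$.

**(c) A multiscale front.** Let $k(d)=1/|d|$ for $n\le|d|\le m$, and $k(d)=0$ otherwise. Put $L=\sum_{d=n}^m1/d$, so that $\log(m/n)\le L\le m/n$. To symmetric weights $w_{ij}\ge0$, associate
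$$\mathcal L[w]=\operatorname{diag}\Big(\sum_jw_{ij}q^{j-i}\Big)-(w_{ij}),\qquad\langle x,\mathcal L[w]x\rangle=\sum_{i<j}w_{ij}\,q^{j-i}(x_i-q^{i-j}x_j)^2 .$$
Write $\bar j=2t-1-j$. Let $\mathcal L_t$ have weights $k(i-j)+k(i-\bar j)$ when $i$ and $j$ lie on the same side of $t-\frac12$, and zero weights otherwise. Then $\mathcal L_t$ preserves $S_t$, annihilates $r_t$ and has norm at most $CL$. Let
$$V_t=(\mathcal L_t+I-r_tr_t^\top)/L .$$

Compare $\mathcal L_t$ with the fixed operator that has weights $k(i-j)$ for all $i,j$. The weights differ by at most $1/(|i-t+\frac12|+|j-t+\frac12|)$. By Hilbert's inequality, their difference has norm at most $2\pi$. The diagonal sums differ by
$$\sum_{j\text{ on the side of }i}k(i-\bar j)\,(q^{j-i}-q^{\bar j-i}).$$
This sum has at most $m$ nonzero terms. Each is $O(1/m)$, because $|i-j|\le|i-\bar j|\le m$. Hence $\|V_s-V_t\|\le C/L$ for all $s,t\ge t_0$.

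**Lemma 5.** *In all three cases, $H_t\succeq\dfrac c{nm}I$.*

*Proof.* Put $Q=\|Bx\|^2+n^{-2}\langle x,V_tx\rangle$. Write $x=ar_u+y$ with $y\perp r_u$, where $u=t+n$ in (b) and $u=t$ otherwise. Let $I_-=[t-2n,t-n)$ and $I_+=[t+n,t+2n)$. We first show that
$$\sum_{i\in I_-\cup I_+}y_i^2\le C\langle x,V_tx\rangle\le Cn^2Q.\tag{13}$$
This is immediate in (a) and (b).

In (c), take $i\in I_\pm$ and $j=i\pm d$ with $n\le d\le m$. Then $y_i^2\le C(y_i-q^{i-j}y_j)^2+Cy_j^2$. Divide by $d$ and sum over $d$ and $i$. Each $y_j^2$ occurs at most $n$ times, each time with weight at most $C/n$. Therefore
$$L\sum_{i\in I_\pm}y_i^2\le C\big(\langle y,\mathcal L_ty\rangle+\|y\|^2\big)=CL\langle x,V_tx\rangle,$$
which proves (13).

On $I_-$ we have $x=y$, so some $i\in I_-$ has $x_i^2\le CnQ$. The bound $|x_{i+1}|\le|x_i|+|(Bx)_i|$ and Cauchy–Schwarz extend this estimate to all of $[t-n,t+2n)$. The squared norm of $r_u$ on $I_+$ is at least $cn/m$. Restricting $ar_u=x-y$ to $I_+$ gives $a^2\le CnmQ$.

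It remains to bound $y$. In (a), $\|y\|^2\le n^2Q$. In (c), $\|y\|^2\le Ln^2Q\le nmQ$. In (b), $V_t$ controls $y$ outside $[t-n,t+n)$ and $y=x$ inside, so $\|y\|^2\le Cn^2Q$. In every case $\|x\|^2\le CnmQ$. ∎

**Choice of parameters.** Take $n=\lceil Kn_\star\rceil$ with $K$ large. Take $m=\lfloor c\kappa/n\rfloor$, with $c$ from Lemma 5, so that $H_t\succeq\mu I$. By the frozen bound, we may assume that $n_\star/\sqrt\kappa$ is small in terms of $K$. Then $m\ge4n$. The operators (12) have modulus $\delta|s-t|^\alpha$ under the following conditions.

- Choice (a) requires $n^{2-\beta}\ge C/(\delta\kappa^\beta)$, where $\beta=\min\{\alpha,1/2\}$.
- Choice (b) requires $n^{2+\alpha}\ge1/\delta$.
- Choice (c) requires $n^2L\ge C/\delta$.

For $\alpha>0$, the definition of $n_\star$ ensures that (a) or (b) applies. For $\alpha=0$, our assumption makes $\kappa\delta$ large in terms of $K$, and $m/n\ge c\kappa\delta/K^2$. Hence $L\ge\frac12\log(2+\kappa\delta)$ and $n^2L\delta\ge K^2/2$, so (c) applies.

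Lemma 4 now gives $\mathcal E_\omega(T)\ge e^{-T/m}\ge e^{-CTn_\star/\kappa}$. ∎
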